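\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\qed}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bk}{\mathbf k}
\newcommand{\bv}{\mathbf v}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\CC}{\mathbb C}

\title{Boundary controllability to rest of a viscoelastic string or body under a switching external traction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under constant traction, a control on a fixed part of the boundary cannot in general stop a viscoelastic solid, because the stress stored in the memory does not propagate. We show that jumps of the external traction, however small, can remove this obstruction. For a string with smooth density, controlled at one end, we find all the locally integrable memory kernels for which some traction allows every smooth initial state and history to be brought to rest. They are the exponential polynomials with nonzero static modulus. If the kernel has order $N$, the least number of switches of a piecewise smooth traction $P$ is $\lceil N/2\rceil$. The infimum of the control time, measured by $\int_0^T\sqrt P\dd t$, is $N+2$ times the travel time of the string. The lower bound on the time holds for every measurable traction which is bounded and bounded away from zero. The positive result holds in every dimension when the corresponding elastic body is observable, and the necessary conditions extend to homogeneous bodies, with the inradius in place of the travel time.
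\end{abstract}

\noindent{\bf Keywords:} controllability to rest, integrodifferential system, time dependent traction, viscoelasticity, singular values

\section{Introduction}

A control which steers the deformation and the velocity of an elastic string to zero stops the string. A viscoelastic string starts to move again when the control is removed, since its past deformation still produces a stress. For large classes of materials no boundary control can prevent this~\cite{IP,RS2}. The known remedies are a force distributed on the whole body, or a force whose support moves through the body.

These negative results concern time invariant equations. Pandolfi~\cite{P} introduced a model in which the string is subject to an external traction $P(t)$. In that paper the traction is a known disturbance, and the deformation at a given time is controlled in spite of it. We ask whether the traction can help, and in particular whether it makes it possible to stop the string.

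We write the model in a region $\Omega\subset\mathbb R^d$, with $\cA w={\rm div}\,(c(\xi)\nabla w)$:
\begin{equation}\label{eq:main}
w_{tt}=P(t)\cA w+\int_{-1}^t M(t-s)P(s)\cA w(s)\dd s\,,\qquad t>0\,.
\end{equation}
The control $f$ acts on a fixed part $\Gamma$ of the boundary, and the body may have moved before $t=0$:
\begin{equation}\label{eq:data}
\begin{gathered}
w=f\ \text{ on }\Gamma\,,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma\,,\\
w(0)=w^0\,,\qquad w_t(0)=w^1\,,\qquad w=w^-\ \text{ for }-1<t<0\,.
\end{gathered}
\end{equation}
The length of the past interval has no special role. The system is \emph{controllable to rest at time $T$} when, for every smooth datum $(w^0,w^1,w^-)$, there is a square integrable control $f$, zero for $t>T$, such that $w=0$ \emph{for all} $t\ge T$. The traction is fixed in advance and does not depend on the datum. Section~\ref{sec:prel} makes this definition precise.

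The \emph{order} $N$ of a kernel $M\neq0$ is the least degree of a monic polynomial $q$ such that $q(\mathrm d/\mathrm dt)M=0$ for $t>0$. We put $N=\infty$ if there is no such polynomial. When $N<\infty$ the Laplace transform of $M$ satisfies
\[
1+\hat M(s)=\frac{p(s)}{q(s)}\,,
\]
where $p$ and $q$ are monic, coprime and of degree $N$. The condition $p(0)\ne0$ says that the static modulus $1+\hat M(0)$ is not zero (it may be infinite). The main example is a solid with $N$ distinct relaxation times,
\begin{equation}\label{eq:prony}
M(t)=-\sum_{i=1}^N m_ie^{-t/\tau_i}\,,\qquad m_i>0\,,\quad\tau_i>0\,,\quad \sum_{i=1}^N m_i\tau_i<1\,.
\end{equation}

By \emph{the string} we mean the case $\Omega=(0,\pi)$, $\Gamma=\{0\}$. Its travel time under unit traction is $\ell=\int_0^\pi c^{-1/2}\dd\xi$. For the string our results are as follows.

\begin{Theorem}\label{th:string}
Consider the string, with $c$ smooth and positive and $M\ne0$ real and locally integrable. Tractions are measurable, bounded and bounded away from zero.
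\begin{enumerate}
\item If the string is controllable to rest at time $T$ under a traction $P$, then
\[
N<\infty\,,\qquad p(0)\neq0\,,\qquad \int_0^T\sqrt{P(t)}\dd t\ge (N+2)\ell\,.
\]
If $P$ is piecewise smooth, it has at least $\lceil N/2\rceil$ switching times in $(0,T)$.
\item Conversely, let $N<\infty$ and $p(0)\ne0$, and let $T$, $P_0$ be positive numbers with $T\sqrt{P_0}>(N+2)\ell$. Then there are piecewise constant tractions with $\lceil N/2\rceil$ jumps, arbitrarily close to $P_0$ in the uniform norm, under which the string is controllable to rest at time $T$.
\end{enumerate}
\end{Theorem}

For example, a string made of the standard linear solid ($N=1$ in~(\ref{eq:prony})) is not controllable to rest under any smooth traction, in any time. With one jump of the traction it is controllable to rest in any time longer than three crossings of the string, and under no traction in less than three.

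The mechanism is seen on the adjoint system. Besides waves, this system has $N$ families of slow modes, which do not travel and are almost invisible from the boundary. In a slow mode the deformation balances the memory, and the balance depends on $P$. A jump of $P$ breaks it, so the slow mode emits a wave, which reaches the boundary. The two Cauchy data of this wave reveal two combinations of the $N$ memory variables. This accounts for the number $\lceil N/2\rceil$.

Section~\ref{sec:prel} contains the assumptions and preliminaries. The positive result is proved in Section~\ref{sec:control}, in every dimension and for an explicit class of tractions. The necessary conditions are proved in Section~\ref{sec:nec}. Theorem~\ref{th:string} is the combination of Corollary~\ref{cor:exist} and Theorem~\ref{th:nec}. Two lemmas are proved in the Appendix.

\subsection{Further references}

Controllability of deformation and velocity at one instant, under constant traction, is proved in~\cite{LPS} for the string and in~\cite{P2} for bodies. Elastic strings under time dependent tension are studied in~\cite{ABP}, and the viscoelastic string in~\cite{P}. These papers do not control the memory.

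Lack of controllability to rest was proved by Ivanov and Pandolfi~\cite{IP} for the one dimensional Gurtin--Pipkin equation. Romanov and Shamaev~\cite{RS2} extended it to two dimensions by restricting the solution to an interior disc, and we use a variant of this localization in Lemma~\ref{le:scalar}. A related result for fluids with several relaxation modes is in~\cite{MMR}. Positive results with a force on the whole string are in~\cite{RS1}, and with a moving support in~\cite{CRZ,LZZ,BM}. The closest equation is that of Biccari and Micu~\cite{BM}, who take a constant kernel on the circle and show that the support of a localized control has to move. A constant kernel has $N=1$ and $p(0)\neq0$, so Theorem~\ref{th:string} applies to it. We do not know of earlier work in which a variable traction is used to remove the obstruction.

Several of our tools are classical. They include the removal of the memory from the principal part (MacCamy's trick), the Liouville transformation, also used in~\cite{P}, and the compactness--uniqueness argument~\cite{BLR}. Expansions in inverse powers of the Laplacian are used for heat equations with memory in~\cite{WZZ}. It is known in physics that a sudden change of the wave speed acts as a source of waves, see~\cite{BLEFF}.

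\section{Assumptions and preliminaries}\label{sec:prel}

The following assumptions hold throughout.
\begin{enumerate}
\item $\Omega$ is a bounded region with $C^\infty$ boundary, $\Gamma\subseteq\partial\Omega$ is nonempty and relatively open, and $c\in C^\infty(\overline\Omega)$ is strictly positive.
\item $M\in L^1_{\rm loc}[0,\infty)$ is real and not zero.
\item $P$ is measurable on $[-1,\infty)$ and lies between two positive constants.
\end{enumerate}
We call $P$ \emph{piecewise smooth}, with \emph{switching times} $t_1,\dots,t_J$, when $0=t_0<t_1<\dots<t_{J+1}=T$ and the restriction of $P$ to each $(t_j,t_{j+1})$ has a $C^\infty$ extension to $I_j=[t_j,t_{j+1}]$. For an interval $I$ we put
\[
|I|_P=\int_I\sqrt{P(t)}\dd t\,.
\]

Let $A$ be the operator $-\cA$ with Dirichlet conditions. Its eigenvalues are $\lambda_n^2$, with $\lambda_n>0$, and $\{\phi_n\}$ is an orthonormal basis of real eigenfunctions. For real $s$, the space $H_s$ has norm $\|u\|_s^2=\sum\lambda_n^{2s}|u_n|^2$, where $u=\sum u_n\phi_n$. The same symbol denotes the norm of $H_s^N$. The trace $\gamma u=-c\,\partial_\nu u|_\Gamma$ is bounded from $H_{7/4}$ to $L^2(\Gamma)$. A datum $(w^0,w^1,w^-)$ is \emph{smooth} when it belongs to
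\[
\mathcal X_s=H_s\times H_s\times L^2(-1,0;H_s)
\]
for every $s$. Functions may be complex valued. The dot product in $\CC^N$ and the product $\langle u,v\rangle=\int_\Omega uv$ are bilinear. A function is \emph{finite} when only finitely many of its Fourier coefficients are not identically zero.

\subsection{The elastic system}

Finite solutions of $U''+AU=F$ on a bounded interval $I\ni0$ satisfy the direct inequality~\cite{LLT}
\begin{equation}\label{eq:direct}
\|\gamma U\|_{L^2(I\times\Gamma)}\le C\left(\|U(0)\|_1+\|U'(0)\|_0+\|F\|_{L^2(I;H_0)}\right).
\end{equation}
In Section~\ref{sec:control} and in the Appendix we assume that the elastic system is observable:
\begin{itemize}
\item[$({\rm O}_\ell)$] For every $S>2\ell$ there is $C$ such that the finite solutions of $U''+AU=0$ satisfy $\|U(0)\|_1+\|U'(0)\|_0\le C\|\gamma U\|_{L^2((0,S)\times\Gamma)}$.
\end{itemize}
This is classical for the string, with $\ell$ its travel time. It holds for a ball of radius $\ell$ when $c=1$ and $\Gamma=\partial\Omega$, see~\cite{L}. In general it holds for some $\ell$ under the geometric control condition of~\cite{BLR}. Since the energy is conserved, $(0,S)$ can be replaced by any interval of the same length. Note also that $({\rm O}_\ell)$ makes $\gamma$ injective on each eigenspace of $A$.

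\subsection{Singular values}\label{sec:sv}

Let $s_1(W)\ge s_2(W)\ge\dots$ be the singular values of a compact operator $W$ in a Hilbert space. We use the following facts from~\cite[Ch.~II]{GK}.
\begin{itemize}
\item (Weyl) If $\mu_1,\dots,\mu_m$ are eigenvalues of $W$, repeated at most according to multiplicity, then $|\mu_1\cdots\mu_m|\le s_1(W)\cdots s_m(W)$.
\item If $F$ has rank at most $\nu$ then $s_{j+\nu}(W-F)\le s_j(W)$. Moreover $s_{2j-1}(W_1W_2)\le s_j(W_1)s_j(W_2)$.
\item (Ky Fan) If $j^2s_j(W_1)\to a$ and $j^2s_j(W_2)\to0$ then $j^2s_j(W_1+W_2)\to a$.
\end{itemize}
We also need the eigenvalues $\sigma_j$ of $-u''=\sigma Pu$, $u(0)=u(T)=0$. For every positive integrable $P$ they satisfy~\cite{AM}
\begin{equation}\label{eq:AM}
\sigma_j\sim (j\pi/S)^2\,,\qquad S=\int_0^T\sqrt{P(t)}\dd t\,.
\end{equation}

\subsection{Representation of the solution}

Put
\[
\cK u(t)=P(t)u(t)+\int_{-1}^tM(t-s)P(s)u(s)\dd s\,,\qquad \mathcal U=\CC^2\times L^2(-1,0)\,.
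\]
Let $\lambda>0$, let $x=(x^0,x^1,x^-)\in\mathcal U$, and let $g$ be square integrable and zero outside $(0,T)$. The scalar Volterra problem
\begin{equation}\label{eq:scalar}
v''=\cK(g-\lambda^2v)\quad(t>0)\,,\qquad v(0)=x^0\,,\quad v'(0)=x^1\,,\quad v|_{(-1,0)}=x^-
\end{equation}
has a unique solution, of class $H^2_{\rm loc}$ on $[0,\infty)$. Following Green's formula, we call $w\in L^2_{\rm loc}([-1,\infty);H_0)$ a \emph{solution} of (\ref{eq:main})--(\ref{eq:data}) when each coefficient $w_n$ solves~(\ref{eq:scalar}) with
\[
\lambda=\lambda_n\,,\qquad g=\int_\Gamma f\,\gamma\phi_n\,,\qquad x=(w^0_n,w^1_n,w^-_n)\,.
\]
The solution is unique. Its existence, for the chosen control, is part of the definition of controllability to rest.

If $\psi\in H^2(\Omega)$ has compact support, its Fourier series converges in $H_2$ and $\gamma\psi=0$. Summing the equations for the $w_n$ we get
\begin{equation}\label{eq:weak}
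\langle w,\psi\rangle''=\cK\langle w,\cA\psi\rangle\,,\qquad t>0\,.
\end{equation}

In the rest of this section $N<\infty$. We take a minimal real realization $M(t)=\ba\cdot e^{Gt}\bb$. Thus $G$ is an $N\times N$ matrix with characteristic polynomial $q$, the vector $\bb$ is cyclic for $G$, and $\ba$ is cyclic for $G^\top$. We put
\[
B=G-\bb\ba^\top,\qquad D=-B^\top,\qquad \bk=B^2\bb\,,\qquad\alpha=\ba\cdot\bb\,,\qquad\beta=\ba\cdot B\bb\,.
\]
Then $\det(s-B)=p(s)$, and $\bb$ is cyclic for $B$. Given a solution of~(\ref{eq:scalar}), define
\begin{equation}\label{eq:y}
z(t)=\int_{-1}^te^{G(t-s)}\bb\,P(s)\left(g-\lambda^2v\right)(s)\dd s\,,\qquad y=z-\bb v'-B\bb v\,.
\end{equation}
We have $v''=P(g-\lambda^2v)+\ba\cdot z$, hence $z'=Bz+\bb v''$. Therefore
\begin{equation}\label{eq:state}
v''=\alpha v'+\beta v+\ba\cdot y+P(g-\lambda^2v)\,,\qquad y'=By+\bk v\,.
\end{equation}
The function $v$ vanishes for $t\ge T$ if and only if $(v,v',y)(T)=0$. Indeed, if $v$ vanishes there then $\ba\cdot e^{G(t-T)}z(T)=0$ for $t>T$, and so $z(T)=0$. The converse follows from~(\ref{eq:state}).

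With $L\theta=\theta''+\alpha\theta'-\beta\theta$, the adjoint of~(\ref{eq:state}) is
\begin{equation}\label{eq:adj}
L\theta+\lambda^2P\theta=\bk\cdot\zeta\,,\qquad\zeta'=D\zeta-\ba\theta\,.
\end{equation}
Its state $X=(\theta,\theta',\zeta)$ is continuous, also where $P$ jumps. Differentiation gives
\begin{equation}\label{eq:pair}
\mathcal B'=Pg\theta\,,\qquad\text{where}\quad \mathcal B=(v'-\alpha v)\theta-v\theta'+y\cdot\zeta\,.
\end{equation}
So $v$ vanishes for $t\ge T$ if and only if $g$ solves the moment problem
\begin{equation}\label{eq:moment}
\int_0^TPg\theta\dd t=-\mathcal B(0)\qquad\text{for every solution of~(\ref{eq:adj}).}
\end{equation}

Finally, let $P$ be piecewise smooth, and add a term $h$ to the right side of the first equation in~(\ref{eq:adj}). Apply Gronwall's inequality to $\lambda^2P|\theta|^2+|\theta'|^2+|\zeta|^2$ on each $I_j$. For $s,t\in[0,T]$ this gives
\begin{equation}\label{eq:energy}
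\left(\lambda|\theta|+|\theta'|+|\zeta|\right)(t)\le C\left(\lambda|\theta|+|\theta'|+|\zeta|\right)(s)+C\left|\int_s^t|h|\right|,
\end{equation}
uniformly for $\lambda$ bounded away from zero.

\section{The control problem}\label{sec:control}

In this section $N<\infty$ and $p(0)\ne0$. Let $\mathcal E$ be the $N$-dimensional space of the solutions of $p(-\mathrm d/\mathrm dt)\eta=0$. The matrix $B$ is now invertible, so $\bk$ is cyclic for $B$. Hence
\begin{equation}\label{eq:E}
\bv\mapsto\bk\cdot e^{Dt}\bv\quad\text{is an isomorphism of $\CC^N$ onto $\mathcal E$.}
\end{equation}

\begin{Theorem}\label{th:suff}
Assume $({\rm O}_\ell)$, $N<\infty$ and $p(0)\ne0$. Let $P$ be piecewise smooth with $J=\lceil N/2\rceil$ switching times, and suppose that:
\begin{enumerate}
\item[\rm(i)] $P$ is constant on $I_0$, and $P(t_j-)\ne P(t_j+)$ for $1\le j\le J$;
\item[\rm(ii)] $|I_j|_P>2\ell$ for $0\le j\le J$, except that $|I_J|_P>\ell$ is enough when $N$ is odd;
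\item[\rm(iii)] the only $\eta\in\mathcal E$ with $\eta(t_j)=0$ for $1\le j\le J$ and $\eta'(t_j)=0$ for $1\le j\le N/2$ is $\eta=0$.
\end{enumerate}
Then for every $w^0,w^1\in H_2$ and $w^-\in L^2(-1,0;H_4)$ there is a control $f$, zero for $t>T$, for which the solution exists and vanishes for $t\geq T$. Moreover
\[
\|f\|_{L^2((0,T)\times\Gamma)}\le C\left(\|w^0\|_2+\|w^1\|_2+\|w^-\|_{L^2(-1,0;H_4)}\right).
\]
\end{Theorem}

Condition (iii) prescribes $N$ zeros, counted with multiplicity. It holds automatically when the roots of $p$ are real, since by Rolle's theorem a nonzero real element of $\mathcal E$ then has at most $N-1$ zeros. This covers the kernels~(\ref{eq:prony}), for which ${\rm Im}\,\hat M(s)\ne0$ when ${\rm Im}\,s\ne0$. So for these kernels any jumps with the spacing (ii) will do, for instance those of a slow periodic square wave. For the other kernels we have:

\begin{Corollary}\label{cor:exist}
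Assume $({\rm O}_\ell)$, $N<\infty$, $p(0)\ne0$ and $T\sqrt{P_0}>(N+2)\ell$. There are piecewise constant tractions with $\lceil N/2\rceil$ jumps, arbitrarily close to the constant $P_0$, under which the system is controllable to rest at time $T$.
\end{Corollary}

\Proof The lower bounds in (ii) add up to $(N+2)\ell$. So the points $(t_1,\dots,t_J)$ which satisfy (ii) for $P=P_0$ form a nonempty open set.

Condition (iii) fails exactly at the zeros of a determinant which is analytic in $(t_1,\dots,t_J)$. This determinant is not identically zero. Indeed, suppose that a real $\eta\in\mathcal E$ has $N$ zeros in an interval of length $h$. Then each of $\eta,\dots,\eta^{(N-1)}$ vanishes somewhere in it. By the differential equation, the maximum $m$ of their moduli on the interval satisfies $m\le Chm$. Hence $\eta=0$ if $h$ is small.

So we can choose the $t_j$ to satisfy (ii) and (iii). Sufficiently small nonzero jumps at these times give (i) and preserve (ii).\qed

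\subsection{Reduction to an observability inequality}

Taken together for $\lambda=\lambda_n$, the equations~(\ref{eq:adj}) form the system
\begin{equation}\label{eq:ADJ}
L\theta+PA\theta=\bk\cdot\zeta\,,\qquad\zeta'=D\zeta-\ba\theta\,.
\end{equation}
We measure its state in the two spaces
\[
\mathcal Z=H_0\times H_0\times H_{-2}^N\,,\qquad\mathcal Y=H_{-2}\times H_{-3}\times H_{-3}^N\,.
\]
The embedding $\mathcal Z\subset\mathcal Y$ is compact. By~(\ref{eq:energy}), $\|X(t)\|_{\mathcal Y}\le C\|X(0)\|_{\mathcal Y}$ on $[0,T]$.

\begin{Theorem}\label{th:obs}
Under the assumptions of Theorem~\ref{th:suff}, the finite solutions of~(\ref{eq:ADJ}) satisfy
\[
\|X(0)\|_{\mathcal Z}\le C\|\gamma\theta\|_{L^2((0,T)\times\Gamma)}\,.
\]
\end{Theorem}

We first deduce Theorem~\ref{th:suff}. By~(\ref{eq:y}), the datum gives
\[
y(0)=-A\int_{-1}^0e^{-Gs}\bb\,P(s)w^-(s)\dd s-\bb w^1-B\bb w^0\in H_2^N\,.
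\]
Let $\mathcal B_n$ be the form~(\ref{eq:pair}) for the $n$-th coefficients. Then $\sum\mathcal B_n(0)$ is a bounded functional of $X(0)\in\mathcal Z$. By Theorem~\ref{th:obs} and the Hahn--Banach theorem there is a function $f$, with the stated bound, such that
\[
\int_0^T\!\!\int_\Gamma Pf\,\gamma\theta=-\sum\mathcal B_n(0)
\]
for every finite solution. This is~(\ref{eq:moment}) for every $n$, so each $w_n$ vanishes for $t\geq T$.

It remains to see that $\sum w_n\phi_n$ converges. Fix $t\le T$ and a finite $h$, and take the solution of~(\ref{eq:ADJ}) with $X(t)=(0,h,0)$. By~(\ref{eq:energy}) and Lemma~\ref{le:wave}(a) below, the norms of $X(0)$ in $H_1\times H_0\times H_0^N$ and of $\gamma\theta$ in $L^2$ are at most $C\|h\|_0$. Integrating~(\ref{eq:pair}) on $(0,t)$ we get $|\sum w_n(t)h_n|\le C\|h\|_0$. Hence $w\in L^\infty(0,T;H_0)$, and Theorem~\ref{th:suff} follows.

\subsection{Slow solutions}\label{sec:slow}

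Let $I$ be one of the intervals $I_j$ and let $t_*$ be one of its ends. We define smooth row vectors $\Theta_i(t)$ and matrices $Z_i(t)$ on $I$ by $\Theta_0=0$, $Z_0=e^{D(t-t_*)}$ and
\[
\Theta_{i+1}=\frac{\bk^\top Z_i-L\Theta_i}{P}\,,\qquad Z_{i+1}'=DZ_{i+1}-\ba\Theta_{i+1}\,,\qquad Z_{i+1}(t_*)=0\,.
\]
They do not depend on $\lambda$, and
\begin{equation}\label{eq:Theta1}
\Theta_1(t)=\frac1{P(t)}\,\bk^\top e^{D(t-t_*)}\,.
\end{equation}
For $\bv\in\CC^N$ and $k\ge1$ we put
\begin{equation}\label{eq:slow}
\theta^{[k]}=\sum_{i=1}^k\lambda^{-2i}\Theta_i\bv\,,\qquad\zeta^{[k]}=\sum_{i=0}^k\lambda^{-2i}Z_i\bv\,.
\end{equation}
Then $\zeta^{[k]}(t_*)=\bv$ and the second equation in~(\ref{eq:adj}) holds exactly. In the first one the terms cancel except the last:
\begin{equation}\label{eq:residual}
L\theta^{[k]}+\lambda^2P\theta^{[k]}-\bk\cdot\zeta^{[k]}=-\lambda^{-2k}P\Theta_{k+1}\bv\,.
\end{equation}
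This construction only needs $N<\infty$ and the smoothness of $P$ on $I$.

\subsection{Some estimates}

The first lemma says that a wave can be recovered from its trace, up to lower order terms, even if the trace is known only modulo finitely many functions of time.

\begin{Lemma}\label{le:wave}
Let $P$ be smooth on a compact interval $I$, let $t_*$ be an end of $I$, and let $\mathcal F\subset C^\infty(I)$ be a finite dimensional space. For a finite solution of $Lu+PAu=F$ put $u_*=u(t_*)$, $u_*'=u'(t_*)$ and
\[
\delta(u)=\inf_{h\in\mathcal F\otimes L^2(\Gamma)}\|\gamma u-h\|_{L^2(I\times\Gamma)}+\|F\|_{L^2(I;H_0)}+\|u_*\|_0+\|u'_*\|_{-1}\,.
\]
\begin{enumerate}
\item[\rm(a)] We have $\|\gamma u\|_{L^2(I\times\Gamma)}\le C(\|u_*\|_1+\|u_*'\|_0+\|F\|_{L^2(I;H_0)})$.
\item[\rm(b)] If $|I|_P>2\ell$ then $\|u_*\|_1+\|u_*'\|_0\le C\delta(u)$.
\item[\rm(c)] If $|I|_P>\ell$ then $\|u_*\|_1\le C(\delta(u)+\|u_*'\|_0)$.
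\end{enumerate}
\end{Lemma}

The second lemma is a uniqueness property on $I_0$, where $P$ has a constant value $P_0$. Put
\[
Q(s)=s^2q(-s)\,,\qquad\check p(s)=p(-s)\,,\qquad\chi_n=Q+P_0\lambda_n^2\,\check p\,.
\]
The polynomials $Q$ and $\check p$ are coprime, because $p(0)\ne0$. We have $B^2(s+B)^{-1}=B-s+s^2(s+B)^{-1}$ and $q(-s)/p(-s)=1+\ba\cdot(s+B)^{-1}\bb$. Hence
\begin{equation}\label{eq:symbol}
s^2+\alpha s-\beta+\bk\cdot(s-D)^{-1}\ba=Q(s)/\check p(s)\,.
\end{equation}
Continue a solution of~(\ref{eq:ADJ}) from $I_0$ to the real line, with $P=P_0$. By~(\ref{eq:symbol}), the Laplace transform of $\theta_n$ is
\begin{equation}\label{eq:laplace}
\hat\theta_n=\frac{r_n}{\chi_n}\,,\qquad r_n(s)=\check p(s)\left[(s+\alpha)\theta_n(0)+\theta_n'(0)+\bk\cdot(s-D)^{-1}\zeta_n(0)\right].
\end{equation}
Here $r_n$ is a polynomial of degree at most $N+1$, with coefficients bounded by $C|X_n(0)|$. In particular $\chi_n(\partial_t)\theta_n=0$.

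\begin{Lemma}\label{le:unique}
Let $X$ solve~(\ref{eq:ADJ}) on $I_0$, with $X(0)\in H_2^{N+2}$. If $Q(\partial_t)^3\gamma\theta=0$ in the sense of distributions in the interior of $I_0$, then $X(0)=0$.
\end{Lemma}

Both lemmas are proved in the Appendix.

\subsection{The proof of Theorem~\ref{th:obs}}

Let $X$ be a finite solution of~(\ref{eq:ADJ}) and put
\[
\cR=\|\gamma\theta\|_{L^2((0,T)\times\Gamma)}+\|X(0)\|_{\mathcal Y}\,.
\]
We prove first that $\|X(0)\|_{\mathcal Z}\le C\cR$, and then we remove the second term of $\cR$. By \emph{interpolation} we mean the inequality $\|u\|_s\le\epsilon\|u\|_{s_1}+C_\epsilon\|u\|_{s_0}$, valid for $s_0<s<s_1$ and every $\epsilon>0$.

\subparagraph{Step 1: the wave part on one interval.}
Let $I$ and $t_*$ be as in Section~\ref{sec:slow}, and let $\zeta_*=\zeta(t_*)$. We subtract the slow solution determined by $\zeta_*$:
\begin{equation}\label{eq:u}
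u=\theta-\Theta_1A^{-1}\zeta_*-\Theta_2A^{-2}\zeta_*\,,\qquad\tilde\zeta=\zeta-\sum_{i=0}^2Z_iA^{-i}\zeta_*\,.
\end{equation}
By~(\ref{eq:residual}),
\[
Lu+PAu=F:=\bk\cdot\tilde\zeta+P\Theta_3A^{-2}\zeta_*\,,\qquad\tilde\zeta'=D\tilde\zeta-\ba u\,,\qquad\tilde\zeta(t_*)=0\,.
\]
The equation for $\tilde\zeta$ and then~(\ref{eq:energy}) give
\[
\max_I\|\tilde\zeta\|_0\le C\max_I\|u\|_0\le C\left(\|u_*\|_0+\|u_*'\|_{-1}+\|\zeta_*\|_{-5}\right).
\]
Since $\|\zeta_*\|_{-3}\le C\cR$, we get $\|F\|_{L^2(I;H_0)}\le C(\|u_*\|_0+\|u'_*\|_{-1}+\cR)$.

Let $\mathcal F$ be the span of the entries of $\Theta_1$ and $\Theta_2$. Then $\gamma u-\gamma\theta\in\mathcal F\otimes L^2(\Gamma)$, and so $\delta(u)\le C(\|u_*\|_0+\|u'_*\|_{-1}+\cR)$. We also have $\|u_*\|_{-2}+\|u_*'\|_{-3}\le C\|X(t_*)\|_{\mathcal Y}\le C\cR$. Interpolation gives
\[
\delta(u)\le\epsilon\left(\|u_*\|_1+\|u_*'\|_0\right)+C_\epsilon\cR\,.
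\]
Therefore, by Lemma~\ref{le:wave},
\begin{align}
\|u_*\|_1+\|u_*'\|_0&\le C\cR&&\text{if }|I|_P>2\ell\,,\label{eq:long}\\
\|u_*\|_1&\le C\left(\cR+\|u_*'\|_0\right)&&\text{if }|I|_P>\ell\,.\label{eq:short}
\end{align}

\subparagraph{Step 2: the two sides of a jump.}
Fix $1\le j\le J$ and take $t_*=t_j$. Let $u_-$ and $u_+$ be the functions~(\ref{eq:u}) on $I_{j-1}$ and on $I_j$. Put
\[
e_j=\bk\cdot\zeta(t_j)\,,\qquad e_j'=\bk\cdot D\zeta(t_j)\,,
\]
and let square brackets denote the right value minus the left value at $t_j$. The functions $\theta$, $\theta'$ and $\zeta$ are continuous. So~(\ref{eq:Theta1}) gives
\begin{align}
(u_--u_+)(t_j)&=[1/P]A^{-1}e_j+[\Theta_2]A^{-2}\zeta(t_j)\,,\label{eq:jump0}\\
(u_-'-u_+')(t_j)&=[1/P]A^{-1}e_j'+[(1/P)']A^{-1}e_j+[\Theta_2']A^{-2}\zeta(t_j)\,.\label{eq:jump1}
\end{align}
By (i), $[1/P]\ne0$. Moreover $\|A^{-2}\zeta(t_j)\|_1\le C\cR$.

If $j\le N/2$, then~(\ref{eq:long}) applies on both sides of $t_j$. We take the $H_1$ norm in~(\ref{eq:jump0}) and then the $H_0$ norm in~(\ref{eq:jump1}). This gives
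\begin{equation}\label{eq:ej}
\|e_j\|_{-1}+\|e_j'\|_{-2}\le C\cR\,,\qquad 1\le j\le N/2\,.
\end{equation}

When $N$ is odd there remains $j=J$. Here~(\ref{eq:long}) applies to $u_-$, so~(\ref{eq:jump1}) gives $\|u_+'(t_J)\|_0\le C(\cR+\|\zeta(t_J)\|_{-2})$. By~(\ref{eq:short}) the same bound holds for $\|u_+(t_J)\|_1$, and by~(\ref{eq:jump0}) it holds for $\|e_J\|_{-1}$. Since $\|e_J\|_{-3}\le C\cR$, interpolation gives, for every $\epsilon>0$,
\begin{equation}\label{eq:eJ}
\|e_J\|_{-2}\le\epsilon\|\zeta(t_J)\|_{-2}+C_\epsilon\cR\,.
\end{equation}

\subparagraph{Step 3: recovery of the memory variables.}
We have $\|\theta(t)\|_{-2}\le C\cR$ on $[0,T]$. So the equation for $\zeta$ gives
\[
\|\zeta(t)-e^{Dt}\zeta(0)\|_{-2}\le C\cR\,.
\]
By (iii) and~(\ref{eq:E}), the $N$ linear forms $\bk\cdot e^{Dt_j}\bv$ ($j\le J$) and $\bk\cdot De^{Dt_j}\bv$ ($j\le N/2$) are independent on $\CC^N$. We apply this to each Fourier coefficient of $\zeta(0)$ and get
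\[
\max_{[0,T]}\|\zeta\|_{-2}\le C\Big(\sum_{j\le J}\|e_j\|_{-2}+\sum_{j\le N/2}\|e_j'\|_{-2}+\cR\Big).
\]
Now~(\ref{eq:ej}), and~(\ref{eq:eJ}) with $\epsilon$ small, show that $\max\|\zeta\|_{-2}\le C\cR$.

Finally we use~(\ref{eq:u}) and~(\ref{eq:long}) on $I_0$ with $t_*=0$. They give $\|\theta(0)\|_0+\|\theta'(0)\|_0\le C(\cR+\|\zeta(0)\|_{-2})$. We have proved
\begin{equation}\label{eq:relaxed}
\|X(0)\|_{\mathcal Z}\le C\left(\|\gamma\theta\|_{L^2((0,T)\times\Gamma)}+\|X(0)\|_{\mathcal Y}\right).
\end{equation}

\subparagraph{Step 4: removal of the compact term.}
If Theorem~\ref{th:obs} is false, there are finite solutions $X^k$ with $\|X^k(0)\|_{\mathcal Z}=1$ and $\gamma\theta^k\to0$ in $L^2$. A subsequence of $X^k(0)$ converges in $\mathcal Y$ to some $X(0)$, and $X(0)\ne0$ by~(\ref{eq:relaxed}). Let $X$ be the solution with this initial state.

In the interior of $I_0$ we have $\chi_n(\partial_t)\theta^k_n=0$ for every $n$. Hence
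\[
Q(\partial_t)^3\gamma A^{-3}\theta^k=(-P_0)^3\,\check p(\partial_t)^3\gamma\theta^k\,.
\]
The right side tends to zero in the sense of distributions. On the left, $A^{-3}\theta^k\to A^{-3}\theta$ in $C(I_0;H_4)$. So the solution $A^{-3}X$ satisfies the assumptions of Lemma~\ref{le:unique}, and $X(0)=0$. This contradiction proves Theorem~\ref{th:obs}, and with it Theorem~\ref{th:suff}.\qed

\section{Necessary conditions}\label{sec:nec}

We return to an arbitrary locally integrable kernel and a measurable traction.

\begin{Theorem}\label{th:nec}
Consider one of the following cases:
\begin{itemize}
\item the string, and $\rho=\ell$;
\item any $\Omega$ and $\Gamma$ with $c\equiv1$, and $\rho$ the radius of the largest ball contained in $\Omega$.
\end{itemize}
If the system is controllable to rest at time $T$, then
\[
N<\infty\,,\qquad p(0)\ne0\,,\qquad\int_0^T\sqrt{P(t)}\dd t\ge(N+2)\rho\,.
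\]
If moreover $P$ is piecewise smooth with $J$ switching times, then $2J\ge N$.
\end{Theorem}

We have $\rho=\ell$ also for a homogeneous ball controlled on its whole boundary. So Theorem~\ref{th:string} holds for such a ball, in every dimension.

For a measurable traction we have no asymptotic formulas for the functions in the moment problem. We shall show that these functions are eigenvectors of finite rank perturbations of one Volterra operator, and count them by Weyl's inequality.

\subsection{Reduction to a scalar control}

\begin{Lemma}\label{le:scalar}
Assume controllability to rest at time $T$. Let $r=\ell$ in the first case of Theorem~\ref{th:nec}, and let $0<r<\rho$ in the second. There are a strictly increasing positive sequence $\omega_n\sim n\pi/r$ and positive numbers $C$, $\kappa$ with the following property. For every $m\ge1$ and $x\in\mathcal U$ there is $g\in L^2(0,T)$ with
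\[
\|g\|_{L^2}\le Cm^\kappa\|x\|_{\mathcal U}
\]
such that, for every $n$, the solution of~(\ref{eq:scalar}) with $\lambda=\omega_n$ and datum $\delta_{nm}x$ vanishes for $t\ge T$.
\end{Lemma}

\Proof Consider the triples made of a smooth datum, a control, and a corresponding solution which is at rest after $T$. They form a closed subspace of the Fr\'echet space
\[
\Big(\bigcap_s\mathcal X_s\Big)\times L^2((0,T)\times\Gamma)\times L^2((0,T)\times\Omega)\,.
\]
Its projection on the first factor is surjective, hence open. So there are $s>0$ and $C$ such that every smooth datum can be brought to rest with
\begin{equation}\label{eq:cost}
\|f\|_{L^2}+\|w\|_{L^2}\le C\|(w^0,w^1,w^-)\|_{\mathcal X_s}\,.
\end{equation}

For the string the eigenvalues are simple, $\lambda_n\sim n\pi/\ell$ and $0<|\gamma\phi_n|\le Cn^2$. We take $\omega_n=\lambda_n$ and the datum $(\gamma\phi_m)\phi_m\,x$. Then $g=f$ has the required property, the solutions being $w_n/\gamma\phi_n$.

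In the second case we may assume that $\Omega$ contains the ball $|\xi|\le r$. Put $\omega_n=(n+d)\pi/r$ and
\[
\Psi(z)=\frac{\sin rz}{z\prod_{j=1}^d\left(z^2-(j\pi/r)^2\right)}\,,\qquad\Psi_n(z)=\frac{\Psi(z)}{\omega_n^2-z^2}\,.
\]
These are even entire functions, each bounded by a multiple of $e^{r|{\rm Im}\,z|}$. Let $\psi$ and $\psi_n$ be the functions on $\mathbb R^d$ with Fourier transforms $\Psi(|\cdot|)$ and $\Psi_n(|\cdot|)$. Then $\psi\in L^2$, $\psi_n\in H^2$ and $\Delta\psi_n=\psi-\omega_n^2\psi_n$. By the Paley--Wiener theorem~\cite[Th.~7.3.1]{H}, their supports are in $|\xi|\le r$. Moreover
\[
\int\psi\cos\omega_m\xi_1\dd\xi=0\,,\qquad\int\psi_n\cos\omega_m\xi_1\dd\xi=\delta_{nm}\Psi_m(\omega_m)\,,
\]
and $|\Psi_m(\omega_m)|=|\Psi'(\omega_m)|/(2\omega_m)\ge m^{-2d-2}/C$.

Fix $\varrho\in C_c^\infty(\Omega)$ equal to $1$ on the ball, and take the datum
\[
\frac{\varrho(\xi)\cos\omega_m\xi_1}{\Psi_m(\omega_m)}\,x\,.
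\]
Its norm in $\mathcal X_s$ is at most $Cm^\kappa\|x\|_{\mathcal U}$ for a suitable $\kappa$. The function $g=\langle w,\psi\rangle$ vanishes outside $(0,T)$, and~(\ref{eq:cost}) gives the bound on its norm. By~(\ref{eq:weak}), the required solutions are $\langle w,\psi_n\rangle$.\qed

\subsection{The proof of Theorem~\ref{th:nec}}

Let $r$, $\omega_n$ and $\kappa$ be as in Lemma~\ref{le:scalar}, and let $S=\int_0^T\sqrt P\dd t$. We denote by $L^2_P$ the space $L^2(0,T)$ with weight $P$, and by $\|\cdot\|$ its norm.

\subparagraph{Step 1: an observability inequality for a general kernel.}
Let $\Phi$ be the space of the bounded measurable functions $\varphi$, with bounded support in $[0,\infty)$, whose restriction to $(0,T)$ is in $H^2$. For $\varphi\in\Phi$ put
\[
\theta_\varphi(s)=\varphi(s)+\int_s^\infty M(t-s)\varphi(t)\dd t\,,\qquad -1<s<T\,,
\]
and define
\[
\mathcal T\varphi=\theta_\varphi|_{(0,T)}\in L^2_P\,,\qquad\iota\varphi=\left(\varphi(0+),\varphi'(0+),\theta_\varphi|_{(-1,0)}\right)\in\mathcal U\,.
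\]
For $\omega\ge0$ let $\Phi_\omega$ be the subspace on which $\varphi''+\omega^2P\,\mathcal T\varphi=0$ in $(0,T)$.

Suppose that $v$ solves~(\ref{eq:scalar}) with $\lambda=\omega$ and vanishes for $t\ge T$. We multiply its equation by $\varphi\in\Phi_\omega$ and integrate on $(0,\infty)$. Two integrations by parts and Fubini's theorem give
\[
\int_0^TPg\,\mathcal T\varphi\dd t=x^0\varphi'(0+)-x^1\varphi(0+)+\omega^2\int_{-1}^0Px^-\theta_\varphi\dd s\,.
\]
Now let $\varphi_n\in\Phi_{\omega_n}$ for $1\le n\le K$. We add these identities, using the control of Lemma~\ref{le:scalar}, and take the supremum over $\|x\|_{\mathcal U}\le1$. We obtain
\begin{equation}\label{eq:weakobs}
\|\iota\varphi_m\|_{\mathcal U}\le Cm^\kappa\Big\|\sum_{n=1}^K\mathcal T\varphi_n\Big\|\,,\qquad1\le m\le K\,,
\end{equation}
with $C$ independent of $K$.

\subparagraph{Step 2: the rank of $\iota$ on $\Phi_0$ is at most $S/r$.}
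Let $\mathcal H\subset\Phi_0$ be a subspace of finite dimension $\nu\geq1$ on which $\iota$ is injective. We must show that $\nu r\le S$. Choose a bounded operator $\Pi:\mathcal U\to\mathcal H$ with $\Pi\iota h=h$ for $h\in\mathcal H$. For $u\in L^2_P$ put
\[
Vu(t)=\int_t^T(s-t)P(s)u(s)\dd s\quad(0<t<T)\,,\qquad Vu=0\ \text{ elsewhere.}
\]

For $h\in\mathcal H$ and $n\ge1$, the Volterra equation $\theta+\omega_n^2\mathcal TV\theta=\mathcal Th$ has a unique solution $\theta=\theta_n(h)$. The function
\[
\varphi_n(h)=h-\omega_n^2V\theta_n(h)
\]
satisfies $\mathcal T\varphi_n(h)=\theta_n(h)$ and belongs to $\Phi_{\omega_n}$. Applying $\Pi\iota$ we find $h=\Pi\iota\varphi_n(h)+\omega_n^2\Pi\iota V\theta_n(h)$. We insert this in the Volterra equation and get
\begin{equation}\label{eq:W}
\theta_n(h)+\omega_n^2W\theta_n(h)=\mathcal T\Pi\iota\varphi_n(h)\,,\qquad W=\mathcal TV-\mathcal T\Pi\iota V\,.
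\end{equation}

The operator $W$ acts in $L^2_P$ and does not depend on $n$. We claim that
\begin{equation}\label{eq:svW}
j^2s_j(W)\to(S/\pi)^2\,.
\end{equation}
Indeed, $(Vu)''=Pu$. So $-V$ differs by an operator of rank at most two from the solution operator $u\mapsto U$ of $-U''=Pu$, $U(0)=U(T)=0$. The latter is selfadjoint and positive in $L^2_P$, with eigenvalues $1/\sigma_j$. Thus~(\ref{eq:AM}) gives~(\ref{eq:svW}) for $V$. Next, $\mathcal TV=V+\mathcal CV$, where $\mathcal C$ is a convolution on $(0,T)$ with an integrable kernel. The operator $\mathcal C$ is compact, so $j^2s_j(\mathcal CV)\to0$. The remaining term of $W$ has finite rank. Ky Fan's theorem proves the claim.

Fix $K$ and consider the linear map
\[
\mathcal H^K\ni(h_1,\dots,h_K)\mapsto\sum_{n=1}^K\theta_n(h_n)\in L^2_P\,.
\]
It is injective. In fact, if the sum is zero then $\iota\varphi_n(h_n)=0$ for every $n$, by~(\ref{eq:weakobs}). By~(\ref{eq:W}) the terms of the sum then lie in distinct eigenspaces of $W$, so each of them is zero. Hence $h_n=\varphi_n(h_n)$, so $\iota h_n=0$ and $h_n=0$.

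We can therefore define an operator $F_K$ on the range of this map by
\[
F_K\sum_{n=1}^K\theta_n(h_n)=\sum_{n=1}^K\omega_n^{-2}\,\mathcal T\Pi\iota\varphi_n(h_n)\,,
\]
and put $F_K=0$ on the orthogonal complement. Its values are in $\mathcal T\mathcal H$, so its rank is at most $\nu$. By~(\ref{eq:weakobs}), $\|F_K\|\le CK^\kappa$. By~(\ref{eq:W}),
\[
(W-F_K)\theta_n(h)=-\omega_n^{-2}\theta_n(h)\,,\qquad h\in\mathcal H\,,\quad n\le K\,.
\]
Thus $-\omega_1^{-2},\dots,-\omega_K^{-2}$ are eigenvalues of $W-F_K$, each of multiplicity at least $\nu$. The inequalities of Section~\ref{sec:sv} give
\[
\prod_{n=1}^K\omega_n^{-2\nu}\le\prod_{j=1}^{\nu K}s_j(W-F_K)\le\left(CK^\kappa\right)^\nu\prod_{j=1}^{\nu(K-1)}s_j(W)\,.
\]
We take logarithms and use $\omega_n\sim n\pi/r$, the limit~(\ref{eq:svW}) and Stirling's formula:
\[
-2\nu K\log\frac{\pi K}{er}\le-2\nu K\log\frac{\pi\nu K}{eS}+o(K)\,.
\]
Dividing by $K$ and letting $K\to\infty$ we get $\nu r\le S$.

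\subparagraph{Step 3: the kernel for $t>T$.}
Since $r$ is equal or arbitrarily close to $\rho$, the rank of $\iota$ on $\Phi_0$ is at most $S/\rho$. The elements of $\Phi_0$ are affine on $(0,T)$ and arbitrary after $T$. So this rank is $2+N'$, where $N'$ is the rank of the map
\[
\varphi|_{(T,\infty)}\mapsto\int_T^\infty M(t-\cdot)\varphi(t)\dd t\in L^2(-1,0)\,.
\]
By transposition, the smooth functions
\[
M_h(t)=\int_{-1}^0M(t-s)h(s)\dd s\,,\qquad t>T\,,\quad h\in C_c^\infty(-1,0)\,,
\]
form a space of dimension $N'$. This space is invariant under differentiation, since $M_h'=M_{h'}$. So there is a monic polynomial $q_1$ of degree $N'$ with $q_1(\mathrm d/\mathrm dt)M_h=0$ for every $h$. Letting $h$ tend to the Dirac mass at $0$, we get $q_1(\mathrm d/\mathrm dt)M=0$ on $(T,\infty)$. Thus
\[
M=M_e+M_c\,,\qquad(N'+2)\rho\le S\,,
\]
where $M_e$ is an exponential polynomial annihilated by $q_1(\mathrm d/\mathrm dt)$, and $M_c$ has support in $[0,T]$.

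\subparagraph{Step 4: we prove that $M_c=0$ and $p(0)\ne0$.}
Suppose that $M_c\ne0$, and let $b=\max{\rm supp}\,M_c>0$. Take a real nonzero $\psi\in C_c^\infty(\Omega)$ and bring the datum $(\psi,0,0)$ to rest. The functions $a_k(t)=\langle w(t),\cA^k\psi\rangle$ are continuous for $t\geq0$, and $a_k(0)=(-1)^k\|\psi\|_k^2\ne0$. Hence $T_k=\max{\rm supp}\,a_k$ belongs to $(0,T]$. By~(\ref{eq:weak}),
\[
a_k''=M_e*(Pa_{k+1})+M_c*(Pa_{k+1})\qquad\text{for }t>T_{k+1}\,.
\]
The first convolution is analytic on this half line and vanishes for $t>2T$. So it vanishes on the half line.

Titchmarsh's theorem says that, for nonzero integrable functions with compact support, the maximum of the support is additive under convolution~\cite[Th.~4.3.3]{H}. Therefore $T_k\ge T_{k+1}+b$ for every $k$, which is impossible. So $M_c=0$. Hence $N\le N'$ and $(N+2)\rho\le S$.

Suppose now that $p(0)=0$. Take $\mathbf e\ne0$ with $B^\top\mathbf e=0$. Since $\bb$ is cyclic for $B$, we have $\mathbf e\cdot\bb\ne0$. By~(\ref{eq:state}), $\mathbf e\cdot y$ is constant in time, whatever the control. For the first Fourier coefficient of the datum $(0,\phi_1,0)$ its value is $-\mathbf e\cdot\bb$. So this datum cannot be brought to rest, a contradiction.

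\subparagraph{Step 5: the number of switching times.}
Let $P$ be piecewise smooth and suppose that $2J<N$. By~(\ref{eq:y}) and the cyclicity of $\bb$ for $G$, every unit vector of $\CC^{N+2}$ is the initial state $(v,v',y)(0)$ for some datum $x$. The norm of $x$ can be bounded independently of $\lambda=\omega_m$. Hence Lemma~\ref{le:scalar} and~(\ref{eq:moment}) give
\begin{equation}\label{eq:weakobs2}
|X_m(0)|\le Cm^\kappa\Big\|\sum_n\theta_n\Big\|
\end{equation}
for every finite family of solutions $X_n$ of~(\ref{eq:adj}) with $\lambda=\omega_n$.

Fix an integer $k>\kappa/2$, and let $\lambda=\omega_n$ and $\bv_0\in\CC^N$. On $I_0,I_1,\dots,I_J$ in turn, take the slow solution~(\ref{eq:slow}) with $t_*=t_j$ and $\bv=\bv_j$, where $\bv_{j+1}$ is the value of $\zeta^{[k]}$ at the right end of $I_j$. Then $\zeta^{[k]}$ is continuous on $[0,T]$, and $|\bv_j|\le C|\bv_0|$ uniformly in $n$.

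Continuity of $\theta^{[k]}$ and of its derivative at $t_1,\dots,t_J$ amounts to $2J<N$ linear homogeneous conditions on $\bv_0$. For each $n$ we choose a unit vector which satisfies them, and call $\theta_n^{[k]}$ the resulting function. Let $X_n$ be the exact solution of~(\ref{eq:adj}) with the same initial state. By~(\ref{eq:residual}) and~(\ref{eq:energy}),
\[
|X_n(0)|\ge1\,,\qquad\|\theta_n-\theta_n^{[k]}\|\le Cn^{-2k}\,.
\]

All the functions $\theta_n^{[k]}$ belong to one space, of finite dimension $\nu$. It is spanned by the entries of $\Theta_1,\dots,\Theta_k$ on the intervals $I_j$. So for every $K$ there are numbers $c_K,\dots,c_{K+\nu}$ with $\max|c_n|=1$ and $\sum c_n\theta_n^{[k]}=0$. We apply~(\ref{eq:weakobs2}) to the solutions $c_nX_n$ and get
\[
1\le C(K+\nu)^\kappa K^{-2k}\,.
\]
This is false for large $K$. The proof of Theorem~\ref{th:nec} is complete.\qed

\begin{Remark}{\rm
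Three questions are left open. We do not decide the critical case $\int_0^T\sqrt P\dd t=(N+2)\ell$. We do not claim that the regularity of the data in Theorem~\ref{th:suff} is optimal. Finally, Theorem~\ref{th:suff} includes the case $w^-=0$, but the proof of Theorem~\ref{th:nec} uses nonzero histories, and we do not know whether its conclusions persist if only data with $w^-=0$ have to be stopped.}
\end{Remark}

\section{Appendix: the proofs of Lemmas~\ref{le:wave} and~\ref{le:unique}}

\subparagraph{Proof of Lemma~\ref{le:wave}.}
We use the Liouville transformation
\[
u(t)=a(t)U(\tau)\,,\qquad\tau=\int_{t_*}^t\sqrt{P(s)}\dd s\,,\qquad a(t)=\left(\frac{P(t_*)}{P(t)}\right)^{1/4}e^{-\alpha(t-t_*)/2}\,.
\]
The variable $\tau$ runs over an interval $\tilde I$ of length $|I|_P$, with one end at $0$. With dots for derivatives in $\tau$,
\[
\ddot U+AU=\frac{F-(La)U}{aP}\,,\qquad U(0)=u_*\,,\qquad\dot U(0)=\frac{u_*'-a'(t_*)u_*}{\sqrt{P(t_*)}}\,.
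\]
Duhamel's formula and Gronwall's inequality bound $\max\|U\|_0$ by a multiple of $\|u_*\|_0+\|u_*'\|_{-1}+\|F\|_{L^2(I;H_0)}$. Let $U_0$ solve $\ddot U_0+AU_0=0$ with the same initial values as $U$. Then~(\ref{eq:direct}) gives
\begin{equation}\label{eq:UU0}
\|\gamma(U-U_0)\|_{L^2(\tilde I\times\Gamma)}\le C\left(\|u_*\|_0+\|u_*'\|_{-1}+\|F\|_{L^2(I;H_0)}\right).
\end{equation}
Together with~(\ref{eq:direct}) for $U_0$, this proves (a).

The transformation sends $\mathcal F$ to a finite dimensional space $\tilde{\mathcal F}\subset C^\infty(\tilde I)$. For $e\in\tilde{\mathcal F}$, an integration by parts gives $\int_{\tilde I}\bar e(\tau)\exp(\pm i\lambda_n\tau)\dd\tau=O(1/\lambda_n)$. Hence
\[
\Big\|\int_{\tilde I}\bar e\,\gamma U_0\dd\tau\Big\|_{L^2(\Gamma)}\le C\Big\|\int_{\tilde I}\bar e\,U_0\dd\tau\Big\|_{7/4}\le C\left(\|u_*\|_{3/4}+\|u_*'\|_{-1/4}\right).
\]
This bounds the orthogonal projection of $\gamma U_0$ on $\tilde{\mathcal F}\otimes L^2(\Gamma)$. By~(\ref{eq:UU0}), the distance of $\gamma U_0$ from this subspace is at most $C\delta(u)$. Interpolation now gives
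\begin{equation}\label{eq:U0}
\|\gamma U_0\|_{L^2(\tilde I\times\Gamma)}\le\epsilon\left(\|u_*\|_1+\|u_*'\|_0\right)+C_\epsilon\delta(u)\,.
\end{equation}
Statement (b) follows from $({\rm O}_\ell)$, with $\epsilon$ small.

To prove (c), let $U_c(\tau)=\cos(\tau A^{1/2})u_*$. By~(\ref{eq:direct}), $\|\gamma(U_0-U_c)\|_{L^2(\tilde I\times\Gamma)}\le C\|\dot U(0)\|_0$. The function $U_c$ is even, and $\tilde I\cup(-\tilde I)$ has length larger than $2\ell$. So $({\rm O}_\ell)$ gives
\[
\|u_*\|_1\le C\|\gamma U_c\|_{L^2(\tilde I\times\Gamma)}\le C\left(\|\gamma U_0\|_{L^2(\tilde I\times\Gamma)}+\|u_*'\|_0+\|u_*\|_0\right).
\]
Now (c) follows from~(\ref{eq:U0}).\qed

\subparagraph{Proof of Lemma~\ref{le:unique}.}
We continue $X$ to the real line with $P=P_0$ and use~(\ref{eq:laplace}). We first show that only finitely many waves are present in $\theta$.

Let the disc $|s|<R$ contain the zeros of $\check p$. For $n$ larger than some $n_0$ we have $|\chi_n|\ge\lambda_n^2/C$ on its boundary, and by Rouch\'e's theorem $\chi_n$ has $N$ zeros inside. Since $Q/\check p=s^2+O(s)$ at infinity, the other two zeros are
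\[
\mu_n^\pm=\pm i\sqrt{P_0}\,\lambda_n+O(1)\,.
\]
At these points $|\chi_n'|\ge\lambda_n^{N+1}/C$. So the residues $a_n^\pm$ of $\hat\theta_n$ there satisfy $|a_n^\pm|\le C|X_n(0)|$. We write
\begin{equation}\label{eq:waves}
\theta=u+\sigma\,,\qquad u=\sum_{n>n_0}\left(a_n^+e^{\mu_n^+t}+a_n^-e^{\mu_n^-t}\right)\phi_n\,.
\end{equation}
The series converges in $H_2$, locally uniformly in $t$. The function $\sigma$ is the sum of the first $n_0$ modes and of
\[
\frac1{2\pi i}\oint_{|s|=R}e^{st}\sum_{n>n_0}\hat\theta_n(s)\phi_n\dd s\,.
\]
So $\sigma$ is an entire $H_2$-valued function, and $\|\sigma^{(j)}(t)\|_2\le CR_1^{\,j}$ for $t\in I_0$, all $j$ and some $R_1$.

Choose a compact interval $I'$ in the interior of $I_0$ with $|I'|_P>2\ell$. Consider any finite sum of the same form as $u$, with arbitrary coefficients $a_n^\pm$. By~(\ref{eq:symbol}) it solves $Lu+P_0Au=F$ with
\[
F_n=-\sum_\pm a_n^\pm e^{\mu_n^\pm t}\,\bk\cdot(\mu_n^\pm-D)^{-1}\ba\,.
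\]
On $I'$ the quantity $\lambda_n^2|u_n|^2+|u_n'|^2$ is comparable to $\lambda_n^2(|a_n^+|^2+|a_n^-|^2)$, uniformly for large $n$. Lemma~\ref{le:wave}(b), with $\mathcal F=\{0\}$, gives
\[
\sum\lambda_n^2|a_n^\pm|^2\le C\|\gamma u\|^2_{L^2(I'\times\Gamma)}+C\sum|a_n^\pm|^2\,.
\]
The constant does not grow with $n_0$. We take $n_0$ so large that the last sum can be absorbed:
\begin{equation}\label{eq:riesz}
\sum_{n>n_0,\,\pm}\lambda_n^2|a_n^\pm|^2\le C\|\gamma u\|^2_{L^2(I'\times\Gamma)}\,.
\end{equation}
By continuity, this holds also for series with $\sum\lambda_n^4|a_n^\pm|^2<\infty$.

We return to the solution~(\ref{eq:waves}). By assumption, $\gamma\theta$ coincides on $I_0$ with an $L^2(\Gamma)$-valued exponential polynomial $h$ such that $Q(\partial_t)^3h=0$. So $\gamma u=h-\gamma\sigma$ on $I_0$, and its $j$-th derivative there is bounded by $CR_2^{\,j}$ for some $R_2$.

Let $\varrho$ be a smooth function with support in a small neighbourhood of $0$, and put $\hat\varrho(\mu)=\int\varrho(t)e^{-\mu t}\dd t$. We apply~(\ref{eq:riesz}) to the time convolution $\varrho^{(j)}*u$ and get
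\[
|a_n^\pm|\,|\hat\varrho(\mu_n^\pm)|\,|\mu_n^\pm|^j\le C_\varrho R_2^{\,j}\qquad\text{for every }j\,.
\]
For a given $n$ we can choose $\varrho$ with $\hat\varrho(\mu_n^\pm)\ne0$. Letting $j\to\infty$, we find that $a_n^\pm=0$ whenever $|\mu_n^\pm|>R_2$. So $u$ is a finite sum.

It follows that $\gamma\theta$ is entire, and so it equals $h$ on the whole line. Taking Laplace transforms we get
\[
\sum_n\frac{r_n(s)}{\chi_n(s)}\,\gamma\phi_n=\hat h(s)
\]
for large ${\rm Re}\,s$. On a compact set which contains no zero of $\check p$ we have $|\chi_n|\ge\lambda_n^2/C$ for large $n$. Hence the left side is meromorphic outside the zeros of $\check p$, and the equality extends there. The poles of $\hat h$ are zeros of $Q$.

Since $Q$ and $\check p$ are coprime, a zero of $\chi_n$ is a zero of neither of them, and it determines $\lambda_n$. Fix an eigenvalue $\lambda^2$. The rational function
\[
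\gamma\sum_{\lambda_n=\lambda}\hat\theta_n(s)\phi_n
\]
can have poles only where $\hat h$ and all the other terms of the series are regular. So it has no poles. It tends to zero at infinity, hence it vanishes. The trace $\gamma$ is injective on each eigenspace, and so $\theta=0$. Now~(\ref{eq:ADJ}) gives $\bk\cdot e^{Dt}\zeta(0)=0$, and $\zeta(0)=0$ by~(\ref{eq:E}).\qed

\begin{thebibliography}{99}

\bibitem{AM} F.V. Atkinson, A.B. Mingarelli, Asymptotics of the number of zeros and of the eigenvalues of general weighted Sturm--Liouville problems, J. Reine Angew. Math. 375/376 (1987), 380--393.

\bibitem{ABP} S.A. Avdonin, B.P. Belinskiy, L. Pandolfi, Controllability of a nonhomogeneous string and ring under time dependent tension, Math. Model. Nat. Phenom. 5 (2010), 4--31.

\bibitem{BLEFF} V. Bacot, M. Labousse, A. Eddi, M. Fink, E. Fort, Time reversal and holography with spacetime transformations, Nature Physics 12 (2016), 972--977.

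\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992), 1024--1065.

\bibitem{BM} U. Biccari, S. Micu, Null-controllability properties of the wave equation with a second order memory term, J. Differential Equations 267 (2019); arXiv:1807.03035.

\bibitem{CRZ} F.W. Chaves-Silva, L. Rosier, E. Zuazua, Null controllability of a system of viscoelasticity with a moving control, J. Math. Pures Appl. 101 (2014); arXiv:1303.3452.

\bibitem{GK} I.C. Gohberg, M.G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, Amer. Math. Soc., Providence, 1969.

\bibitem{H} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, Berlin, 1983.

\bibitem{IP} S. Ivanov, L. Pandolfi, Heat equation with memory: lack of controllability to rest, J. Math. Anal. Appl. 355 (2009), 1--11.

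\bibitem{LLT} I. Lasiecka, J.-L. Lions, R. Triggiani, Non homogeneous boundary value problems for second order hyperbolic operators, J. Math. Pures Appl. 65 (1986), 149--192.

\bibitem{L} J.-L. Lions, Exact controllability, stabilization and perturbations for distributed systems, SIAM Rev. 30 (1988), 1--68.

\bibitem{LPS} P. Loreti, L. Pandolfi, D. Sforza, Boundary controllability and observability of a viscoelastic string, SIAM J. Control Optim. 50 (2012), 820--844.

\bibitem{LZZ} Q. L\"u, X. Zhang, E. Zuazua, Null controllability for wave equations with memory, J. Math. Pures Appl. 108 (2017); arXiv:1507.02359.

\bibitem{MMR} D. Maity, D. Mitra, M. Renardy, Lack of null controllability of viscoelastic flows, ESAIM Control Optim. Calc. Var. 25 (2019), article 60.

\bibitem{P} L. Pandolfi, Boundary controllability and source reconstruction in a viscoelastic string under external traction, J. Math. Anal. Appl. 407 (2013); arXiv:1206.3034.

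\bibitem{P2} L. Pandolfi, Sharp control time for viscoelastic bodies, arXiv:1305.1477.

\bibitem{RS1} I. Romanov, A. Shamaev, Exact controllability of the distributed system governed by string equation with memory, J. Dyn. Control Syst. 19 (2013), 611--623.

\bibitem{RS2} I. Romanov, A. Shamaev, Non controllability to rest of the two-dimensional distributed system governed by the integrodifferential equation, arXiv:1408.0382.

\bibitem{WZZ} G. Wang, Y. Zhang, E. Zuazua, Flow decomposition for heat equations with memory, J. Math. Pures Appl. 158 (2022), 183--215.

\end{thebibliography}

\end{document}
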